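# The Price of Running the Online Learner: A Tight Regret–Computation Trade-off for Convex Logistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret-to-confidence-set conversion (R2CS) builds a confidence set from the existence of a low-regret online learner, without running it. For Euclidean balls this saves only polynomial time, because an optimal learner can be implemented by log-concave sampling. We show that for general convex parameter sets the advantage can be exponential, and we determine its size. Assuming one-way permutations, we construct a convex logistic model in which maximum likelihood takes polynomial time and the minimax regret is $O(\log T)$, yet no polynomial-time learner does appreciably better than always predicting $1/2$, even on well-specified data. R2CS then gives a tractable confidence set of squared radius $O(\log T)$, while running any efficient learner gives $\Omega(T)$. More generally, let the logits be bounded by $B\gtrsim\log T$, and suppose that regret $D\log T$ is achievable over a horizon that is a fixed power of $T$. We give one polynomial-time algorithm with regret $O(DB)$ for every such tractable convex model, and prove that $\Omega(DB)$ is unavoidable whenever $DB\le T^{1-\Omega(1)}$.

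## 1 INTRODUCTION

Optimistic algorithms for logistic bandits need a confidence set for the unknown parameter $\theta_\star$ that is both small and easy to optimize over. Online learning supplies such sets in two ways. Online-to-confidence-set conversion (O2CS) runs a learner and builds the set from its predictions (Abbasi-Yadkori et al., 2012; Jun et al., 2017; Emmenegger et al., 2023). The R2CS of Lee et al. (2024a) centers the set at the maximum likelihood estimator (MLE) and uses only the value of an achievable regret bound.

The motivation for R2CS was a suspected trade-off between regret and computation. On a Euclidean ball of radius $S$, the expensive learner of Foster et al. (2018) has regret logarithmic in $S$, while the cheap learner of Jézéquel et al. (2020) has regret linear in $S$. However, both run in polynomial time, and the cost of the first has since been reduced (Di Gennaro et al., 2026). The classical separations between offline and online learning (Blum, 1994; Hazan and Koren, 2016) use discrete classes, whereas a logistic likelihood is convex. This leaves the premise of R2CS unsettled:

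*In a convex model with a tractable MLE, how much better can a learner that exists be than a learner that can be run?*

**Contributions.** Firstly, we show that the gap can be as large as $\log T$ versus $T$ (Theorem 1). This separates R2CS exponentially from likelihood-based O2CS with any efficient learner (Corollary 1). It also shows that R2CS cannot replace the online learner in general reductions from bandits to regression (Corollary 2).

Secondly, we give an algorithm for every tractable convex model whose regret is controlled by the minimax regret and the logit bound $B\le S$, with no dependence on the ambient dimension (Theorem 2). The two bounds match up to a constant (Corollary 3). Thus the exchange of a logarithmic factor for a linear one, visible in the two learners above, is forced in general.

| Learner | Parameter set | Regret | Polynomial time? |
|---|---|---|---|
| Jézéquel et al. (2020) | ball | $O(dS\log(ST))$ | yes |
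| Foster et al. (2018) | ball | $O(d\log(ST))$ | yes |
| Minimax learner | convex | $\le D\log T$ | not in general |
| **Theorem 2** | convex, contains $0$ | $O(D\log T)$ | yes |
| **Theorem 2** | convex | $O(DB)$ | yes |
| **Theorem 1** (lower bound) | convex | $\Omega(DB)$ | every such learner |

*Table 1: Online logistic regression in the regime of Corollary 3. The effective dimension $D$ can be constant while $d\gg T$.*

**Outline.** Section 2 fixes the setting. Section 3 proves the lower bound, and Section 4 applies it to confidence sets and bandits. Section 5 gives the matching algorithm. Section 6 discusses related work.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mu(z)=(1+e^{-z})^{-1}$. The Euclidean ball of radius $S$ is $\mathcal B^d(S)$. A function of $T$ is *negligible* if it is $T^{-\omega(1)}$. We do not optimize the exponents of polynomials.

## 2 PROBLEM SETTING

A *model* consists of a compact convex set $\Theta\subseteq\mathcal B^d(S)$ and an arm-set $\mathcal X\subseteq\mathcal B^d(1)$.

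**Assumption 1 (Logit bound).** For an integer $B\ge3$, we have $|\langle x,\theta\rangle|\le B$ for all $x\in\mathcal X$ and $\theta\in\Theta$.

**Assumption 2 (Tractability).** The affine hull of $\Theta$ and a ball of that hull inside $\Theta$ are known. Linear functions can be maximized over $\Theta$ to accuracy $2^{-k}$ in time polynomial in $k$ and the input size.

By the ellipsoid method (Grötschel et al., 1988, Chapter 4), Assumption 2 gives polynomial-time separation and convex minimization over $\Theta$. In particular, the MLE and the confidence bounds below are computable in polynomial time. We suppress exponentially small rounding errors.

At round $t$, an online learner sees $x_t\in\mathcal X$, announces a distribution $p_t$ on $\{0,1\}$, and observes $r_t$. With $\ell(z,r)=\log(1+e^{-(2r-1)z})$, set
$$\mathcal L_t(\theta)=\sum_{s\le t}\ell(\langle x_s,\theta\rangle,r_s),\qquad \widehat{\mathcal L}_t=-\sum_{s\le t}\log p_s(r_s),\qquad \mathrm{Reg}^O(T)=\widehat{\mathcal L}_T-\min_{\theta\in\Theta}\mathcal L_T(\theta).$$
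The *minimax regret* $\mathcal R_T$ is the infimum of the worst-case value of $\mathrm{Reg}^O(T)$ over all deterministic learners, efficient or not. An *efficient* learner may be randomized, receives the description of the model, and runs in polynomial time.

Fix an arm sequence. A learner with worst-case regret at most $R$ induces a law $Q$ on reward sequences that dominates $e^{-R}P_\theta$, where $P_\theta$ is the law under $\theta$. Hence
$$Q(E)\ge e^{-R}P_\theta(E)\quad\text{for every event }E\text{ and every }\theta\in\Theta.\tag{1}$$
In particular, its regret is at most $R$ at all earlier times.

Suppose $r_t\sim\mathrm{Ber}(\mu(\langle x_t,\theta_\star\rangle))$. Then $\exp(\mathcal L_t(\theta_\star)-\widehat{\mathcal L}_t)$ is a nonnegative martingale of mean one. By Ville's inequality, each of the following sets contains $\theta_\star$ for all $t\le T$ with probability at least $1-\delta$:
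$$\mathcal C^{\rm O2CS}_t=\{\theta\in\Theta:\mathcal L_t(\theta)\le\widehat{\mathcal L}_t+\log(1/\delta)\},$$
$$\mathcal C^{\rm R2CS}_t=\{\theta\in\Theta:\mathcal L_t(\theta)\le\min\nolimits_\Theta\mathcal L_t+\mathcal R_T+\log(1/\delta)\}.$$
These forms of the conversions are known (Emmenegger et al., 2023; Lee et al., 2024b; Clerico et al., 2025). Both are sublevel sets of $\mathcal L_t$. We call the height of the level above $\min_\Theta\mathcal L_t$ the *squared radius*.

Only the lower bounds use the next assumption.

**Assumption 3 (One-way permutations).** There is a polynomial-time permutation of $\{0,1\}^n$, for each $n$, that polynomial-size circuits invert with only negligible probability.

## 3 EXISTENCE WITHOUT EFFICIENCY

**Overview and Main Theorem.** Throughout this section, $T$ is large and $L=\lceil60\log T\rceil+1$. The hard model hides $N$ symbols from an alphabet of size $J$. An efficient learner pays for all of them, while an unrestricted learner only has to estimate about $m$ real numbers.

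**Theorem 1 (Lower bound).** *Let $m,N,J,B$ be positive integers, with $J\ge2$ a power of two, $N(J-1)\le T$, and $16L\lceil N/m\rceil<B\le T^2$. In polynomial time one can sample a model satisfying Assumptions 1 and 2 with $d,S\le\mathrm{poly}(T)$, a parameter $\theta_\star\in\Theta$, and arms $x_1,\dots,x_T$, such that:*

*(i) For every sampled model and every $t\le T^{60}$,*
$$\mathcal R_t\le(m+1)\log(t+1)+2\log(T+1)+1.$$

*(ii) Suppose that Assumption 3 holds and the rewards are drawn from $\theta_\star$. For every efficient learner, all sufficiently large $T$, and $\delta\in[1/T,1/3]$, with probability at least $1-2\delta$,*
$$\widehat{\mathcal L}_T\ge N\log J-\log(1/\delta)\qquad\text{and}\qquad\mathcal L_T(\theta_\star)\le1.$$

The choice $m=1$, $J=2$, $N=T$, $B=16LT+1$ gives minimax regret at most $4\log(T+1)+1$ and efficient regret about $T\log2$. We call it the *extremal instance*.

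**Proof Sketch of Theorem 1.** The proof has four steps.

1. The arms encode a chain of secret keys. Each key determines all earlier labels, but its own label is unpredictable.
2. The parameter set is the convex hull of one piece per key. A piece is needed for a linear objective only if that objective is correlated with an encoding of its key. List decoding then recovers the key, so anyone can optimize over the set.
3. Convex hulls usually have large regret, since they contain many intermediate predictions. We choose the heights of the pieces so that every convex combination saturates $\mu$ on all but $m+1$ nonzero arms.
4. A computational form of Ville's inequality bounds the loss of efficient learners from below.

### 3.1 Complete Proof of Theorem 1

**Step 1: Keys and Codewords.** Assumption 3 yields a polynomial-time permutation $\pi$ of $\{0,1\}^T$ and a polynomial-time map $c:\{0,1\}^T\to\{0,\dots,J-1\}$ with the following property (Blum and Micali, 1984; Goldreich and Levin, 1989). For independent uniform $z$ and $s$,
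$$(\pi(z),c(z))\ \text{ and }\ (\pi(z),s)\ \text{ are indistinguishable by polynomial-size circuits.}\tag{2}$$

Draw $z_{N+1}$ uniformly. Let $z_i=\pi(z_{i+1})$ for $0\le i\le N$, and let $\sigma_i=c(z_{i+1})$ for $i\in[N]$. **The public description of the model is $z_0$**, together with the parameters of the theorem. Anyone can test whether $z=z_i$ by checking $\pi^i(z)=z_0$. From $z_i$ one can compute all $z_j$ and $\sigma_j$ with $j<i$.

A *message* is a triple $w=(i,z,a)\in[N]\times\{0,1\}^T\times[J-1]$. Write it with $3T$ bits, and let $F_w$ be the polynomial over $\mathbb F_q$ with those coefficients. Here $\gamma=T^{-4}$, and $q$ is the least power of four with $q\ge200T\gamma^{-6}$. Define the unit vector
$$v(w)=q^{-1/2}\sum_{y\in\mathbb F_q}e_{(y,F_w(y))}\in\mathbb R^{q^2}.$$

**Lemma 1.** *Distinct messages satisfy $0\le\langle v(w),v(w')\rangle\le\gamma$. Given a unit vector $u$, one can compute in polynomial time a list containing every $w$ with $\langle v(w),u\rangle>\gamma$.*

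*Proof.* Distinct polynomials agree on at most $3T\le\gamma q$ points, which gives the first claim.

Call a coordinate *heavy* if $u$ has magnitude at least $\gamma/(2\sqrt q)$ there. There are at most $4q/\gamma^2$ heavy coordinates, and the others contribute at most $\gamma/2$ to $\langle v(w),u\rangle$. If this inner product exceeds $\gamma$, Cauchy–Schwarz shows that the graph of $F_w$ contains more than $\gamma^2q/4$ heavy coordinates.

Given $n$ distinct points of $\mathbb F_q^2$, the algorithm of Guruswami and Sudan (1999) lists, in time polynomial in $n$ and $q$, all polynomials of degree at most $k$ whose graphs contain more than $\sqrt{kn}$ of the points. It applies because $\gamma^2q/4\ge\sqrt{3T\cdot4q/\gamma^2}$. ∎

**Step 2: A Tractable Convex Body.** Fix public heights $h_1,\dots,h_N\in(0,h]$. Put $v_{i,a}=v(i,z_i,a)$ for $a\ge1$, put $v_{i,0}=0$, and let $f_i=\sum_{j\le i}h_jv_{j,\sigma_j}$. Define $K_0=\mathcal B^{q^2}(Nh\gamma)$ and
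$$K_i=f_{i-1}+h_i\,\mathrm{conv}\{v_{i,0},\dots,v_{i,J-1}\}+\mathcal B^{q^2}((N-i)h\gamma),\qquad K=\mathrm{conv}\bigcup_{i=0}^NK_i.$$
The piece $K_i$ can be computed from $z_i$. Also, $0\in K_0$ and $f_N\in K_N$.

**Lemma 2.** *Given only the public description, one can maximize linear functions over $K$ in polynomial time.*

*Proof.* For a unit vector $u$, let $s_i=\max_{k\in K_i}\langle k,u\rangle$. For $i\ge1$,
$$s_i=\langle f_{i-1},u\rangle+h_i\max_a\langle v_{i,a},u\rangle+(N-i)h\gamma,\qquad s_{i-1}\ge\langle f_{i-1},u\rangle+(N-i+1)h\gamma.$$
Let $i$ be the least index that maximizes $s_i$. If $i\ge1$, then $s_i>s_{i-1}$, so $\langle v_{i,a},u\rangle>\gamma$ for some $a\ge1$.

Apply Lemma 1 to $u$ and retain the messages $(j,z,a)$ with $\pi^j(z)=z_0$. Maximize in closed form over $K_0$ and over each corresponding $K_j$. These pieces include $K_i$, so the best point found is optimal over $K$. ∎

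We next describe the points of $K$. Each $k\in K$ is a convex combination of one point from each piece, with weights $\lambda_0,\dots,\lambda_N$. Let $\Lambda_i=\sum_{j\ge i}\lambda_j$. Then $k$ is within distance $Nh\gamma$ of $\sum_{i}\sum_{a\ge1}\alpha_{i,a}v_{i,a}$, where
$$\alpha_{i,a}=h_i\big(\Lambda_{i+1}\mathbb 1[a=\sigma_i]+\lambda_{i,a}\big),\qquad\lambda_{i,a}\ge0,\qquad\sum_a\lambda_{i,a}\le\lambda_i.\tag{3}$$
Set $\alpha_w=\alpha_{i,a}$ if $w=(i,z_i,a)$, and $\alpha_w=0$ for every other message. The coefficients sum to at most $Nh$, so Lemma 1 gives
$$|\langle v(w),k\rangle-\alpha_w|\le2Th\gamma\quad\text{for every message }w.\tag{4}$$

**Step 3: Upper Bounding the Minimax Regret.** Let $A=B-1$ and $G=\lceil N/m\rceil$, so that $A\ge16LG$. Assign index $i$ to the *group* $g(i)=\lceil i/m\rceil$. Choose
$$h_i=A+4L\,(G+1-g(i)),\qquad h=5A/4.$$
The model is
$$\Theta=\{2(-A,k):k\in K\},\qquad\mathcal X=\{0\}\cup\{x(w):w\text{ a message}\},\qquad x(w)=\tfrac12(1,v(w)).$$
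By (4), the logit of $x(w)$ is within $1$ of $\alpha_w-A$. This proves Assumption 1. Lemma 2 and the inclusion $K_0\subseteq K$ prove Assumption 2.

Call $x(i,z_i,a)$ *positive* if $a=\sigma_i$, and call every other nonzero arm *negative*. Fix $\theta\in\Theta$ and a representation (3). Call an arm *raised* if $\alpha_w>A-L$. Note that $(A-L)/h\ge3/4$. We make three observations.

- A nonzero arm that is not raised has logit at most $1-L\le-\log T^{60}$.
- A raised negative arm must be some $x(i,z_i,a)$ with $\lambda_{i,a}>3/4$. There is therefore at most one such arm. Denote it by $\nu$, if it exists.
- Let $\tau$ be the largest index of a raised positive arm, and put $g=g(\tau)$. If there is none, put $g=1$. Positive arms in groups after $g$ are not raised. If $\tau$ exists, then $h_\tau\Lambda_\tau>A-L$, so $\Lambda_\tau>3/4$. A positive arm with $g(i)<g$ then satisfies
$$\alpha_{i,\sigma_i}\ge h_i\Lambda_{i+1}\ge(h_\tau+4L)\Lambda_\tau>A+2L,$$
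so its logit is at least $\log T^{60}$.

Define one expert for each possible pair $(g,\nu)$, allowing $\nu$ to be absent. There are at most $T(T+1)$ pairs. The expert runs a separate Laplace (add-one) predictor on $\nu$ and on each positive arm of group $g$. It predicts mean $T^{60}/(T^{60}+1)$ on positive arms of earlier groups, $1/2$ on the zero arm, and $1/(T^{60}+1)$ elsewhere.

Compare $\theta$ with its expert over any $t\le T^{60}$ rounds. Each of the at most $m+1$ Laplace predictors has regret at most $\log(t+1)$ against every constant mean. On any other round, the likelihood under $\theta$ is at most $1+T^{-60}$ times that of the expert, whichever reward occurs. These rounds contribute at most $1$ in total. An unrestricted learner can recover the keys by exhaustive search and run the uniform Bayesian mixture of the experts. This adds at most $2\log(T+1)$, which proves (i).

**Step 4: Lower Bounding the Efficient Regret.** Present $N$ blocks, where block $i$ consists of $x(i,z_i,1),\dots,x(i,z_i,J-1)$. Repeat the last arm in any remaining rounds. The *clean label* of $x(i,z_i,a)$ is $\mathbb 1[a=\sigma_i]$.

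**Lemma 3.** *For $\delta\in[1/T,1/3]$, an efficient learner that is given the clean labels satisfies $\widehat{\mathcal L}_T\ge N\log J-\log(1/\delta)$, except with probability $\delta$ plus a negligible term.*

*Proof.* Given the learner's coins and the earlier blocks, let $Q_i(s)$ be the probability it assigns to the label pattern $(\mathbb 1[a=s])_{a\in[J-1]}$ in block $i$. The $J$ patterns are distinct, so $\sum_sQ_i(s)\le1$. Let $W_i=\prod_{j\le i}JQ_j(\sigma_j)$, with $W_0=1$. Let $I_i$ indicate that $W_j<1/\delta$ for all $j<i$.

The number $I_iW_{i-1}JQ_i(s)$ lies in $[0,J/\delta]$. It can be computed in polynomial time from $z_i$, $s$ and the coins, by simulating the learner. For an independent uniform $s$, its mean is at most $\mathbb E[I_iW_{i-1}]$. By (2), replacing $s$ with $\sigma_i$ changes the mean negligibly. Hence $\mathbb E[I_i(W_i-W_{i-1})]$ is bounded above by a negligible quantity, uniformly in $i$.

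Summing over $i$, the process stopped when it first reaches $1/\delta$ has mean at most $1$ plus a negligible term. Markov's inequality bounds the probability that $W_N\ge1/\delta$. Finally, $\widehat{\mathcal L}_T\ge N\log J-\log W_N$. ∎

**Wrapping Up the Proof.** Take $\theta_\star=2(-A,f_N)$. Its logits are at least $4L-1$ on positive arms and at most $1-A$ on negative arms. Thus the rewards equal the clean labels except with probability $T^{-59}$, and on that event $\mathcal L_T(\theta_\star)\le1$. Lemma 3 now proves (ii). ∎

**Remark 1 (Unconditional version).** Part (ii) needs no assumption if the learner accesses $\Theta$ only through at most $2^{T/2}$ calls to a linear optimization oracle. Draw all $z_i$ and $\sigma_i$ independently and uniformly. Let the oracle run the algorithm of Lemma 2, looking up keys and symbols in a private table. Compare it with an oracle that ignores keys beyond the current block. Under the latter, $W_i$ is a true supermartingale, and each decoded list is independent of the later keys. The two runs therefore differ with probability at most $2^{-T/2}\,\mathrm{poly}(T)$.

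## 4 CONSEQUENCES FOR CONFIDENCE SETS AND BANDITS

Both results in this section concern the extremal instance, under Assumption 3 and for large $T$.

**Corollary 1 (R2CS versus O2CS).** *Let $\delta\in[1/T,1/3]$. The set $\mathcal C^{\rm R2CS}_T$, formed with the bound of Theorem 1(i), is tractable and has squared radius $4\log(T+1)+1+\log(1/\delta)$. For every efficient learner, the following hold with probability at least $1-3\delta$:*

- *The set $\mathcal C^{\rm O2CS}_T$ has squared radius at least $T\log2-1$.*
- *Every member of $\mathcal C^{\rm R2CS}_T$ has the same sign as $\theta_\star$ on all but $O(\log T)$ observed arms. Some member of $\mathcal C^{\rm O2CS}_T$ has the opposite sign on $\Omega(\sqrt{T/\log T})$ of them.*

*Proof.* Work on the event used for Theorem 1(ii), on which the rewards are clean. Then $\min_\Theta\mathcal L_T\le1$, and $\mathcal C^{\rm O2CS}_T$ contains every $\theta$ with $\mathcal L_T(\theta)\le T\log2$. This gives the radius. Each wrong sign costs at least $\log2$, which gives the claim about R2CS.

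Let $j=\lfloor\sqrt{T/(8L)}\rfloor$ and $\lambda=(A-2)/h_{T-j+1}\in[3/4,1]$. Consider $\theta=2(-A,\lambda f_N)\in\Theta$. By (4), its logits on positive arms in the last $j$ rounds lie in $[-4Lj-3,-1]$. On every other observed arm, its logit has the correct sign and magnitude at least $L$. So $\mathcal L_T(\theta)\le j(4Lj+4)+1\le T\log2$.

The sequence $(\sigma_i)$ is the output of the Blum–Micali generator and is therefore pseudorandom. Hence at least $j/3$ of the last $j$ arms are positive, except with probability $e^{-j/18}$ plus a negligible term. ∎

Bandit algorithms based on the decision-estimation coefficient, such as SquareCB, also run an online learner. For them, existence is not enough.

**Corollary 2 (Bandits).** *Consider the logistic bandit with arm-sets $\mathcal X_t=\{0,x_t\}$. An unrestricted algorithm has expected regret $O(\sqrt{T\log T})$ for every parameter in $\Theta$. Every efficient algorithm has expected regret at least $T/4-o(1)$ under $\theta_\star$.*

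*Proof.* With two arms and any $\eta>0$, inverse-gap weighting has expected one-round regret $O(1/\eta+\eta\,\mathbb E e_t^2)$, where $e_t$ is the error of the predicted mean at the played arm (Foster and Rakhlin, 2020). For the learner of Theorem 1(i), Pinsker's inequality gives $\sum_t\mathbb E e_t^2=O(\log T)$. Optimizing $\eta$ proves the first claim.

For the second, couple the rewards of nonzero arms with the clean labels. An efficient algorithm's choice at round $t$ can then be simulated from $z_t$. Read the choice of $x_t$ as the guess $\sigma_t=1$, and the choice of $0$ as the guess $\sigma_t=0$. By (2), the guess is wrong with probability $1/2$, up to a negligible term. Each wrong guess costs at least $1/2-T^{-60}$. ∎

## 5 A MATCHING EFFICIENT LEARNER

**Overview and Main Theorem.** Our learner fixes an arbitrary *anchor* $\theta_0\in\Theta$. It keeps a list $b_1,\dots,b_k$ of past arms, called the *skeleton*, which is initially empty. Define
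$$\phi(\theta)=(\langle b_i,\theta\rangle)_{i\le k},\qquad\mathrm{osc}(u)=\max_{\theta,\theta'\in\Theta}\langle u,\theta-\theta'\rangle.$$
The learner uses exponential weights when the skeleton nearly determines the current logit. Otherwise it trusts the anchor.

**Algorithm 1.** At round $t$:

1. Find $w\in\mathbb R^k$ that minimizes $\mathrm{osc}(x_t-\sum_iw_ib_i)$ to within $1/T$. Call the round *covered* if the value found is at most $2/T$.
2. If the round is covered, let $g_t(\varphi)=\langle x_t,\theta_0\rangle+\langle w,\varphi-\phi(\theta_0)\rangle$. Set $p_t(1)=\mathbb E\,\mu(g_t(\varphi))$, where $\varphi$ has density on $\phi(\Theta)$ proportional to
$$\exp\Big(-\sum_{s<t,\ s\text{ covered}}\ell(g_s(\varphi),r_s)\Big).\tag{5}$$
Each $g_s$ ignores the coordinates added after round $s$.
3. If the round is not covered, give probability $T/(T+1)$ to the label $\mathbb 1[\langle x_t,\theta_0\rangle>0]$. If $r_t$ differs from this label, append $x_t$ to the skeleton.

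When $k=0$, the set $\phi(\Theta)$ is a single point of unit mass. The algorithm needs no knowledge of $\mathcal X$ or of the minimax regret.

**Theorem 2 (Upper bound).** *Suppose Assumptions 1 and 2 hold, let $T\ge3$, and put $H=(BT)^{20}$. Algorithm 1 has a randomized polynomial-time implementation such that, for arbitrary arms and rewards, with probability at least $1-\delta$,*
$$\mathrm{Reg}^O(T)\le\Big(8+\frac{2B}{\log(BT)}\Big)(\mathcal R_H+1)+5.$$
*If $0\in\Theta$, the bound improves to $4\mathcal R_H+9$.*

**Proof Sketch of Theorem 2.** Each skeleton arm costs $O(\log(BT))$. If the comparator is badly wrong on that arm, its own loss pays this cost. Otherwise, the arm is unsaturated somewhere on the segment from the anchor to the comparator, and $O(1+B/\log(BT))$ points of the segment suffice to witness this for all such arms. At each of these points, the existence of a low-regret learner limits the number of unsaturated skeleton arms. As in R2CS, that learner appears only in the analysis.

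### 5.1 Complete Proof of Theorem 2

Write $U=BT$ and $\Gamma=4\log U$.

**Lemma 4.** *For any subsequence of $n$ skeleton arms, the image of $\Theta$ under their $n$ logits has volume at least $T^{-2n}$.*

*Proof.* Relabel the subsequence as $b_1,\dots,b_n$, and let $P_j$ be the image under the first $j$ logits. The arm $b_j$ was appended in an uncovered round, and removing earlier arms can only increase the minimum in step 1. By the minimax theorem,
$$\frac1T<\inf_w\mathrm{osc}\Big(b_j-\sum_{i<j}w_ib_i\Big)=\max\{\langle b_j,u\rangle:u\in\Theta-\Theta,\ \langle b_i,u\rangle=0\text{ for all }i<j\}.$$
So some fiber of $P_j$ over $P_{j-1}$ has length at least $1/T$. Fiber length is a nonnegative concave function on $P_{j-1}$. The region under its graph therefore contains a cone with base $P_{j-1}$ and height $1/T$. Thus $\mathrm{vol}(P_j)\ge\mathrm{vol}(P_{j-1})/(jT)$, and $j\le T$. ∎

**Lemma 5.** *If $n$ skeleton arms satisfy $|\langle b_i,\bar\theta\rangle|\le\Gamma$ for a common $\bar\theta\in\Theta$, then $n\Gamma\le4(\mathcal R_H+1)$.*

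*Proof.* Let $P$ be the image of $\bar\theta+(\Theta-\bar\theta)/(2B)\subseteq\Theta$ under these $n$ logits. Then $P\subseteq[-\Gamma-1,\Gamma+1]^n$, and Lemma 4 gives $\mathrm{vol}(P)\ge(2BT^2)^{-n}$. Let $V$ be a maximal subset of $P$ whose points are $\eta$-separated in the sup norm, where $\eta=1/(4U^3)$. Cubes of side $2\eta$ centered on $V$ cover $P$, so $|V|\ge U^n$.

On $[-\Gamma-1,\Gamma+1]$ we have $\dot\mu\ge U^{-4}/11$. Any two points of $V$ therefore have means that differ by at least $2\zeta$ on some arm, where $\zeta=U^{-7}/88$.

Present each of the $n$ arms $U^{19}$ times, which takes at most $H$ rounds. For $\varphi\in V$, let $E_\varphi$ be the event that every empirical mean is at distance less than $\zeta$ from $\mu(\varphi_i)$. These events are disjoint. By Hoeffding's inequality and $U\ge9$, a parameter with logits $\varphi$ gives $E_\varphi$ probability at least $1-2Te^{-U^5/3872}\ge1/2$.

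Summing (1) over these events gives $1\ge e^{-R}U^n/2$ for every $R>\mathcal R_H$. Hence $n\log U\le\mathcal R_H+\log2$. ∎

**Charging the Regret to the Skeleton.** Fix a comparator $\theta\in\Theta$, and write $\ell_t(\theta)=\ell(\langle x_t,\theta\rangle,r_t)$. Let $k$ be the final size of the skeleton.

Let $Z$ be the integral of (5) over $\phi(\Theta)$. Initially $Z=1$. A covered round multiplies $Z$ by $p_t(r_t)$. Appending an arm multiplies it by at most $2B$, since the integrand ignores the new coordinate and every fiber has length at most $2B$. Therefore
$$-\sum_{t\text{ covered}}\log p_t(r_t)\le k\log(2B)-\log Z_{\rm final}.$$

In a covered round, $|g_t(\phi(\theta'))-\langle x_t,\theta'\rangle|\le2/T$ for all $\theta'\in\Theta$. On the image of $\theta+(\Theta-\theta)/(2BT)$, each $g_t$ is thus within $3/T$ of $\langle x_t,\theta\rangle$. This image has volume at least $(2BT^3)^{-k}$ by Lemma 4. Since $\ell$ is 1-Lipschitz in the logit,
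$$-\log Z_{\rm final}\le\sum_{t\text{ covered}}\ell_t(\theta)+3+k\log(2BT^3).$$

An uncovered round costs at most $1/T$ if the anchor is right, and $\log(T+1)$ if an arm is appended. Since $4B^2T^3(T+1)\le U^4$, we obtain
$$\widehat{\mathcal L}_T-\mathcal L_T(\theta)\le4+\sum_{t:\ x_t\text{ appended}}\big(\Gamma-\ell_t(\theta)\big)\le4+\Gamma|I|,\tag{6}$$
where $I$ is the set of appending rounds with $\ell_t(\theta)<\Gamma$.

**Upper Bounding $|I|$.** If $0\in\Theta$, Lemma 5 with $\bar\theta=0$ applies to the whole skeleton and gives $\Gamma|I|\le4(\mathcal R_H+1)$.

In general, let $M=\lceil2B/\Gamma\rceil$ and $\theta_j=\theta_0+(j/M)(\theta-\theta_0)$ for $0\le j\le M$. For $t\in I$, consider the signed logits $\psi_j=(2r_t-1)\langle x_t,\theta_j\rangle$. The anchor was wrong, so $\psi_0\le0$. Since $\ell_t(\theta)<\Gamma$, we have $\psi_M>-\Gamma$. Consecutive values differ by at most $\Gamma$, so the first $j$ with $\psi_j>-\Gamma$ has $\psi_j\in(-\Gamma,0]$.

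Assign $t$ to this $j$, and apply Lemma 5 at each $\theta_j$. This gives
$$\Gamma|I|\le4(M+1)(\mathcal R_H+1)\le\Big(8+\frac{2B}{\log U}\Big)(\mathcal R_H+1).\tag{7}$$

**Implementation.** Step 1 is a convex program whose values and subgradients take two linear optimizations over $\Theta$. A minimizer satisfies $\mathrm{osc}(\sum_iw_ib_i)\le4B$. The display in the proof of Lemma 4 gives $|w_j|\le T\,\mathrm{osc}(\sum_{i\le j}w_ib_i)$. Backward induction on $j$ then yields $\|w\|_\infty\le4BT(1+2BT)^k$, so the ellipsoid method runs in polynomial time.

The body $\phi(\Theta)$ inherits linear optimization from $\Theta$. It lies in $[-B,B]^k$ and has volume at least $T^{-2k}$, so the ellipsoid method finds a ball of radius $2^{-\mathrm{poly}}$ inside it. The density (5) is log-concave, with a $2^{\mathrm{poly}}$-Lipschitz logarithm. Such densities can be sampled in polynomial time from membership and value oracles (Lovász and Vempala, 2006).

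We can therefore compute estimates $\tilde p_t\in[0,1]$ that are all within $1/(2T)$ of $p_t(1)$, with probability at least $1-\delta$. Predicting $(\tilde p_t+\frac1{2T})/(1+\frac1T)$ increases the loss by at most $1/T$ per round. Adding this total of $1$ to (6) and using the bounds on $\Gamma|I|$ completes the proof. ∎

### 5.2 Tightness

**Corollary 3 (The trade-off).** *Fix $\xi\in(0,1)$. Let $D\ge100$, $B>32L$ and $DB\le T^{1-\xi}$. Under Assumption 3, the best worst-case regret of an efficient learner, over models satisfying Assumptions 1 and 2 and $\mathcal R_{(BT)^{20}}\le D\log T$, is $\Theta(DB)$. The constants depend only on $\xi$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, apply Theorem 1 with $m=\lfloor D/100\rfloor$ and $N=m\lfloor(B-1)/(16L)\rfloor$, and let $J$ be the largest power of two not exceeding $T/N$. Since $(BT)^{20}\le T^{40}$, part (i) gives $\mathcal R_{(BT)^{20}}\le100m\log T$. Also $N=\Omega(DB/\log T)$ and $J\ge T^\xi$, so $N\log J=\Omega(\xi DB)$. ∎

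When the regret grows logarithmically, the longer horizon in Theorem 2 changes only a constant. In general it cannot be replaced by $T$, even for norm balls.

**Proposition 1.** *Under Assumption 3, there are tractable models with $\Theta=-\Theta$ and $B=3$ such that $\mathcal R_T\le\log(4T)+1$, while every efficient learner has regret $\Omega(\sqrt T)$ with high probability.*

*Proof.* Use Step 2 of Section 3.1 with $J=2$, $N=T$ and $h_i=h=T^{-1/2}$. Keep $\mathcal X$, and let $\Theta$ be the convex hull of the points $\pm2(-h/2,k)$ with $k\in K$. It is tractable by Lemma 2, and all logits have magnitude at most $h$ by (4). With $y=2r-1$,
$$\log2-yz/2\le\ell(z,r)\le\log2-yz/2+z^2/8.$$

The sum of the lower bounds is affine in $\theta$, so it is minimized at an extreme point of $\Theta$. The logits of any extreme point are within $Th\gamma$ of those of one of the $4T$ parameters $\pm2(-h/2,f_{i-1}+hv_{i,a})$. The best of these parameters thus has loss at most $\min_\Theta\mathcal L_T+1$. Their uniform mixture gives the bound on $\mathcal R_T$.

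On the clean labels, the parameter $2(-h/2,f_N)$ has loss at most $T\log2-\sqrt T/4+1$. Lemma 3 does not depend on the heights, and applying it with $\delta=1/T$ finishes the proof. ∎

## 6 RELATED WORK

**Offline-versus-Online Separations.** The closest antecedent of Theorem 1 is the cryptographic separation of PAC and mistake-bound learning by Blum (1994), adapted to private learning by Bun (2020). The idea of examples that reveal labels in only one direction along a chain comes from that work. Hazan and Koren (2016) prove oracle lower bounds for large finite classes of experts. Foster et al. (2024) prove hardness for learners that see only the outputs of an offline estimator. These results do not supply a tractable convex body of polynomial dimension, nor logarithmic regret after taking a convex hull. Steps 2 and 3 of our proof provide these two properties.

**Computation in Online Convex Problems.** Gatmiry et al. (2024) compute near-optimal regularizers for online linear optimization in time exponential in the dimension. Recent hardness results concern other benchmarks: tracking a small set of comparators (Assos et al., 2026), and approximate regret under a relaxed notion of convexity (Pedramfar et al., 2026). Our results concern ordinary static regret with a convex loss.

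**Techniques.** The shrinking balls in $K_i$ are inspired by Nemirovski's hard function for parallel optimization and the wall function of Bubeck et al. (2019). The test in step 1 of Algorithm 1 resembles the approximate linear dependence test of Engel et al. (2004). Shrinking the parameter set toward the comparator follows Blum and Kalai (1999) and Foster et al. (2018). The testing argument in Lemma 5 is the redundancy–capacity method, which Shamir (2020) applied to logistic regression.

## 7 CONCLUSION AND FUTURE WORKS

Convexity and a tractable MLE do not make a low-regret learner efficient. For convex logistic models, efficiency changes the worst-case regret from $D\log T$ to $\Theta(DB)$. Confidence sets obtained through R2CS avoid this loss, while general bandit algorithms can be forced into linear regret.

Three questions remain open.

1. Our hard models are built for the purpose and have large ambient dimension. Does a similar gap occur for a familiar constraint set?
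2. For well-specified rewards, can the efficient regret be bounded by $B$ times a polynomial in $\mathcal R_T$ and $\log T$, without lengthening the horizon?
3. How does the trade-off depend on the number of outcomes in multinomial logistic models?
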